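# Sparse Shrinkage Strategies for a Single Fixed Effect: Exact Dominance with Nine Tenths of the Oracle Gain in High-Dimensional Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shrinkage toward a sparse sub-model is meant to gain when the sub-model is right and to lose nothing when it is wrong. For one coefficient and a fixed design this is impossible. We determine how far it is possible when the errors are Gaussian and the predictor of interest is Gaussian given $d$ other predictors, with an unknown linear regression on them. The setting covers several linear mixed models, and the asymptotic results assume $d/n\to\omega\in(0,1)$. An oracle who knows a sparse sub-model for both regressions reduces the mean squared error by the fraction $\omega$. For sub-models of size $s=o(\sqrt n/\log n)$ and all large $n$, we construct an estimator whose exact risk is below that of the full model estimator at every parameter value. It obtains more than 90% of the oracle's reduction whenever some sub-model holds. The best attainable share converges to a universal constant between 0.904 and 0.951. The share that can be guaranteed falls to zero when $s/\sqrt n\to\infty$ and the design is well conditioned. It also falls to zero when collinearity of unknown direction has squared multiple correlation of larger order than $n^{-1/2}$. For one prespecified sub-model, a closed-form estimator dominates under an explicit finite-sample condition and has a limiting share of 76%.

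**Keywords:** linear mixed model; shrinkage estimation; multicollinearity; exact risk; model averaging; noncentral Wishart distribution; high-dimensional data

## 1. Introduction

Longitudinal studies often record many predictors although only a few effects are of scientific interest. An analyst fitting a linear mixed model (LMM) [1] may keep all the predictors and accept a large variance, or discard most of them and risk a large bias. The choice matters most when the predictors are numerous and correlated.

Opoku, Ahmed and Nathoo [2] address this choice by shrinking a full model estimator toward a sub-model estimator; see also [3]. They recommend shrinkage because, in their account, it is never worse than the full model fit and is much better under sparsity. Their numerical work has a few coefficients of interest, many correlated random predictors and, in the applications, sub-models chosen from the data. Their theory keeps the dimension and the sub-model fixed.

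In that limit, with one coefficient of interest and a negligible ridge penalty, no such guarantee is available. The problem is then to estimate one linear function of a normal mean, and the usual estimator is admissible [4]. Any gain must be paid for elsewhere in the parameter space, and this trade-off is studied in [5–7]. Estimators that set zero coefficients to zero consistently have unbounded maximal scaled risk [8]. Double selection [9] is efficient under sparsity, but it can be badly biased when sparsity fails [10].

Averaging the risk over a random design changes the picture. Brown [11] improved on the least squares intercept when the covariates have known mean. Spiess [12] improved on the least squares treatment coefficient when the treatment is exogenous. In both results the relation between the predictor of interest and the other predictors is known. Under unknown multicollinearity it is not known, and the sub-model estimator has an unknown bias.

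We ask how much of the benefit of sparsity can then be had by an estimator that is never worse than the full model estimator. We assume Gaussian errors and a conditionally Gaussian predictor of interest. In the limits below, the number $d$ of doubtful predictors satisfies $d/n\to\omega\in(0,1)$.

1. A closed-form estimator dominates in finite samples. In the limit it obtains 76% of the oracle's risk reduction at a prespecified sub-model (Theorem 1).
2. For large $n$, exact dominance survives a search over all sub-models of size $o(\sqrt n/\log n)$, with no eigenvalue condition on the design. The share can be raised above 90% (Theorem 2).
3. The optimal share converges to a constant $\kappa^*\in(0.904,0.951)$ that depends neither on $\omega$ nor on the design (Theorem 3).
4. A nonvanishing share cannot be guaranteed beyond a collinearity threshold, which we find to exact order. For well-conditioned designs there is also a sparsity threshold, which we find up to a logarithm (Theorem 4).

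The mechanism is as follows. The bias of the sub-model estimator is governed by the inner product of two noncentrality vectors, and is therefore bounded through their squared lengths, as in sensitivity analysis [13]. When $d$ is proportional to $n$, this bound can be estimated as accurately as the bias itself, with an asymptotically independent error.

Using an inequality supplied by unknown means goes back to Stein's variance estimator [14], and the zonal polynomial mixture in our first proof follows its multivariate extension [15]. Our limit problem concerns a difference of nonnegative normal means; linear combinations of such means are studied in [16]. We also borrow exponential weighting from [17] and moment matching from lower bounds such as those in [18]. The order $\sqrt n/\log n$ is familiar from confidence intervals under sparsity [19].

Section 2 introduces the model and the estimators. Section 3 states the results, Section 4 gives exact numerical values, and Section 5 concludes. The proofs are in the appendices.

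## 2. Model and Estimation Strategies

### 2.1. Linear Mixed Model

After stacking the subjects, write the LMM as

$$\mathbf Y=\mathbf x\beta+\mathbf X_0\beta_0+\mathbf X_2\beta_2+\mathbf Z\mathbf a+\mathbf e. \tag{1}$$

The scalar $\beta$ is the effect of interest. The predictors in $\mathbf X_0$ are always retained, those in $\mathbf X_2$ are doubtful, $\mathbf a$ contains the random effects, and $\mathbf e$ is spherical Gaussian noise. We condition on $\mathbf X_0,\mathbf X_2,\mathbf Z$, which may be discrete.

All results concern the reduced model

$$y=x\beta+W\beta_2+\sigma u_2,\qquad x=W\gamma+\tau u_1. \tag{2}$$

Here $u_1,u_2$ are independent $\mathcal N_n(0,I)$ vectors, and $W$ is a known $n\times d$ matrix of rank $d$. The parameter $\vartheta=(\beta,\beta_2,\gamma,\sigma,\tau)$ is unknown and unrestricted, apart from $\sigma,\tau>0$. The vector $\gamma$ describes the multicollinearity.

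Ordinary regression has the form (2) after $\mathbf X_0$ is projected out. So do the following LMMs. In each, $\mathbf x$ is linear in the other predictors, with Gaussian noise independent of $(\mathbf a,\mathbf e)$.

1. *Between-subject effects.* The model is balanced, has Gaussian random intercepts, and its predictors are constant within subjects. The noise in $\mathbf x$ is i.i.d. across subjects. Take subject means and project out $\mathbf X_0$. Least squares in (2) is then generalized least squares (GLS), whatever the unknown variance components.
2. *Within-subject effects.* The model may be unbalanced, and $\mathbf x$ has spherical noise together with arbitrary subject effects $\mathbf Z\mathbf c$. Project out $(\mathbf X_0,\mathbf Z)$. Least squares in (2) is the within-subject estimator, and the law of the random effects is irrelevant.
3. *A known common covariance.* Both $\mathbf Z\mathbf a+\mathbf e$ and the noise in $\mathbf x$ are Gaussian with covariance proportional to a known $\mathbf V$. Whiten and project out $\mathbf X_0$. Least squares in (2) is again GLS.

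Throughout, $m=n-d\ge3$, $\omega_n=d/n$ and $N=md/n$.

### 2.2. Full Model and Sub-Model Estimators

A sub-model is a subspace $J$ of the column space of $W$, for example the span of a few columns. Let $P$ and $P_J$ be the projections onto the column space and onto $J$. With $D=(x,y)$, define the $2\times2$ matrices

$$S=D^T(I-P)D,\qquad T_J=D^T(P-P_J)D.$$

We omit the subscript when $J=\{0\}$. The full model and sub-model estimators are

$$\hat\beta^{\rm FM}=\frac{S_{12}}{S_{11}},\qquad \hat\beta^{\rm SM}_J=\frac{(S+T_J)_{12}}{(S+T_J)_{11}}.$$

Expectations are taken over both $x$ and $y$. The mean squared error of $\hat\beta^{\rm FM}$ is $\sigma^2/\{\tau^2(m-2)\}$, and the relative risk of an estimator is

$${\rm RR}(\hat\beta;\vartheta)=\frac{E_\vartheta(\hat\beta-\beta)^2}{E_\vartheta(\hat\beta^{\rm FM}-\beta)^2}.$$

An estimator is *safe* if ${\rm RR}\le1$ for every $\vartheta$.

We say that $J$ *holds* if it contains both $W\beta_2$ and $W\gamma$. This is the notion of sparsity behind double selection [9]. The *oracle* knows such a $J$ and uses $\hat\beta_J^{\rm SM}$. Its relative risk is $(m-2)/(n-\dim J-2)$, which tends to $1-\omega$ when $\dim J=o(n)$.

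### 2.3. Double Shrinkage Estimation Strategy

The classical Stein-type rule gives the sub-model the weight $d-2$ divided by a test statistic. This fails when $d/n\to\omega$. Take $\beta=0$, $\sigma=\tau=1$, $\gamma=\beta_2$ and $\|W\gamma\|^2=d$. Then $\hat\beta^{\rm SM}\to\omega/(1+\omega)$, while the test statistic is $O_P(n)$, so the rule is inconsistent.

We use instead the ratio $\det T/\det S$, a multiple of the product of two $F$ ratios, and raise it to a high power. For an integer $k\ge2$ and $\alpha>0$, the double shrinkage estimator is

$$\hat\beta^{\rm DS}=\hat\beta^{\rm FM}+\alpha c_k\,\frac mn\left(\frac{\det S}{\det T}\right)^{k}\frac{S_{11}+T_{11}}{S_{11}}\,\big(\hat\beta^{\rm SM}-\hat\beta^{\rm FM}\big), \tag{3}$$

where

$$c_k=\prod_{i=k+1}^{2k}\frac{(d-2i)(d-2i-1)}{(m+2i-6)(m+2i-3)}.$$

### 2.4. Shrinkage with a Data-Driven Sub-Model

Let $\mathcal J$ be a nonempty finite list of sub-models, which may depend on $W$ but not on $(x,y)$. Let $q_n\ge1$ satisfy

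$$\log|\mathcal J|+\max_{J\in\mathcal J}\dim J\le q_n. \tag{4}$$

For the spans of all sets of $s$ columns one may take $q_n=s(1+\log d)$. Put

$$H_J=\frac{m\sqrt N}{d}\,\frac{(T_J)_{12}-\hat\beta^{\rm FM}(T_J)_{11}}{\sqrt{\det S}},\qquad L_J=\frac{\sqrt N}{2}\log\frac{\det(T_J/d)}{\det(S/m)}.$$

The statistic $H_J$ is a standardized version of $\hat\beta_J^{\rm SM}-\hat\beta^{\rm FM}$, in the manner of Hausman [20]. The statistic $L_J$ measures the lack of fit of $J$ in both equations of (2).

Take weights $w_J\propto\exp(-\lambda_nL_J)$ that sum to one, where $\lambda_n=q_n^{1/2}n^{1/4}$. For a function $g:\mathbb R^2\to\mathbb R$, called a *rule*, define

$$\hat\beta^{g}=\hat\beta^{\rm FM}+\frac{\sqrt{N\det S}}{mS_{11}}\sum_{J\in\mathcal J}w_J\,g(H_J,L_J). \tag{5}$$

The distance of a parameter from the list is the noncentrality

$$\Delta(\vartheta)=\min_{J\in\mathcal J}\left\{\frac{\|(P-P_J)W\gamma\|^2}{\tau^2}+\frac{\|(P-P_J)W\beta_2\|^2}{\sigma^2}\right\}.$$

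It is zero exactly when a listed sub-model holds.

## 3. Exact and Asymptotic Results

**Assumption 1.** As $n\to\infty$, $d/n\to\omega\in(0,1)$.

**Assumption 2.** The lists satisfy (4) with $q_n=o(\sqrt n)$.

The dominance in the first theorem needs neither assumption.

**Theorem 1.** *Let $k\ge2$, $d\ge4k+2$ and $m\ge3$. If $\alpha>0$ and*

$$\alpha\max_{0\le r\le1}r^{2k-2}\{1+N(1-r)^2\}<2, \tag{6}$$

*then ${\rm RR}(\hat\beta^{\rm DS};\vartheta)<1$ for every $W$ and $\vartheta$.*

*Condition (6) holds for $k=1+\lceil\sqrt N/4\rceil$ and $\alpha=6/7$. For this choice, under Assumption 1, the relative risk at $\gamma=\beta_2=0$ tends to $1-\frac{48}{49}e^{-1/4}\omega\approx1-0.763\,\omega$.*

**Proof.** See Appendix A, and Appendix C for the limit. □

The best possible gain is described by a problem in two dimensions. Let $H\sim\mathcal N(\theta,1)$ and $L\sim\mathcal N(t,1)$ be independent, with $(\theta,t)$ in the cone $\mathcal C=\{|\theta|\le t\}$. The gain of $H-g(H,L)$ over $H$, as an estimator of $\theta$, is

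$$G_g(\theta,t)=1-E_{\theta,t}(H-g-\theta)^2=E_{\theta,t}\{2(H-\theta)g-g^2\}.$$

Define

$$\kappa^*=\sup\{G_g(0,0):\ g\text{ measurable},\ G_g\ge0\text{ on }\mathcal C\}. \tag{7}$$

Call $g$ *regular* if it is continuous, $G_g>0$ on $\mathcal C$, and there are $\eta,\epsilon,C>0$ such that

$$|g(h,l)-\eta he^{-\epsilon l}|\le C(1+|h|)e^{-2\epsilon l}\qquad\text{for all }h,l. \tag{8}$$

An explicit family of rules starts from

$$g^\circ(h,l)=\tfrac12\{(c_0-l+h)_+-(c_0-l-h)_+\},\qquad c_0=5\sqrt2/6,$$

and is given by

$$g_\epsilon(h,l)=(1-\epsilon)\min\{1,e^{-4\epsilon l-4\sqrt\epsilon}\}\,g^\circ(h,l+4\epsilon)+\epsilon^3he^{-\epsilon l}. \tag{9}$$

**Proposition 1.** *We have $0.904<\kappa^*\le1-e^{-3}<0.951$. The supremum in (7) is unchanged if it is restricted to regular rules. For all sufficiently small $\epsilon>0$, the rule (9) is regular and $G_{g_\epsilon}(0,0)>0.904$.*

**Proof.** See Appendix B. □

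The next theorem turns any regular rule into an estimator that dominates in exact risk.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $g$ be regular.*

*(a) There is $n_0$, depending only on $g$ and the sequences $d$ and $q_n$, such that for all $n\ge n_0$ and all $W$, $\mathcal J$ and $\vartheta$,*

$${\rm RR}(\hat\beta^g;\vartheta)<1.$$

*(b) If $0\le\rho_n=o(\sqrt n)$, then, uniformly in $W$ and $\mathcal J$,*

$$\sup_{\Delta(\vartheta)\le\rho_n}{\rm RR}(\hat\beta^g;\vartheta)\le1-\omega G_g(0,0)+o(1).$$

*(c) If $\rho_n=O(\sqrt n)$, the same supremum has upper limit less than one.*

**Proof.** See Appendix C. □

To compare (5) with all other estimators in model (2), define for a parameter set $\Theta$

$$\mathcal R_n(\Theta)=\inf_{\hat\beta\ \text{safe}}\ \sup_{\vartheta\in\Theta}{\rm RR}(\hat\beta;\vartheta).$$

**Theorem 3.** *Under Assumptions 1 and 2, for any sequence of designs and any $0\le\rho_n=o(\sqrt n)$,*

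$$\lim_{n\to\infty}\mathcal R_n(\{\Delta\le\rho_n\})=1-\omega\kappa^*.$$

**Proof.** See Appendix D.1. □

**Theorem 4.** *Let Assumption 1 hold.*

*(a) Let $\Theta_n=\{\beta_2=0,\ \|W\gamma\|^2/\tau^2\le\rho_n\}$. If $\rho_n=O(\sqrt n)$, then $\limsup\mathcal R_n(\Theta_n)<1$. If $\rho_n/\sqrt n\to\infty$, then $\mathcal R_n(\Theta_n)\to1$.*

*(b) Let $\Theta_n$ be the set on which $\beta_2=0$ and $\gamma$ has at most $s_n\le d$ nonzero entries. If the condition number of $W^TW$ is bounded and $s_n/\sqrt n\to\infty$, then $\mathcal R_n(\Theta_n)\to1$.*

**Proof.** See Appendix D.2. □

If all predictors are Gaussian, every coefficient can be treated in turn.

**Corollary 1.** *Consider linear regression with i.i.d. Gaussian errors and an independent $n\times p$ design with i.i.d. $\mathcal N_p(0,\Sigma)$ rows. Let $\Sigma$ be positive definite and unknown, $p/n\to\omega\in(0,1)$, and $s_n\log n=o(\sqrt n)$.*

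*For all large $n$ there is an estimator that has smaller mean squared error than least squares in each coordinate separately, at every parameter value. In coordinate $j$, the ratio is at most $1-0.9\,\omega$ whenever the coefficient vector and the $j$th row of $\Sigma^{-1}$ together have at most $s_n$ nonzero positions.*

**Proof.** Given the other columns, column $j$ satisfies (2), with $\gamma$ proportional to the off-diagonal part of row $j$ of $\Sigma^{-1}$. Apply Theorem 2 with rule (9) and the spans of $s_n$ columns. The bounds are uniform in $W$, so they can be integrated over $W$. □

These results have the following interpretation.

1. Safety costs between 4.9% and 9.6% of the oracle's risk reduction. Searching over the list costs nothing further to first order.
2. The limiting efficiency relative to the full model is $1/(1-\omega\kappa^*)$. It exceeds 1.8 at $\omega=1/2$ and exceeds 10 when $\omega$ is close enough to one.
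3. Collinearity of any strength is harmless when a listed sub-model captures it. For equicorrelated predictors, as in the simulations of [2], $\gamma$ is proportional to the vector of ones, and it suffices to add $W\mathbf 1$ to each sub-model.
4. Collinearity of unknown direction behaves differently. Define the squared multiple correlation by $R^2/(1-R^2)=\|W\gamma\|^2/(n\tau^2)$. Once $R^2\gg n^{-1/2}$, no first-order gain can be guaranteed safely, even when $\beta_2=0$.

## 4. Numerical Illustration

At $\gamma=\beta_2=0$, the calculation in Appendix A gives

$${\rm RR}(\hat\beta^{\rm DS})=1-\alpha c_ke_k\frac{m(m-2)}{n}\left\{2(d-2k)-\frac{\alpha m(d-4k)(n-4)}{n(m+4k-6)}\right\},$$

where, with empty products equal to one,

$$e_k=\frac{\prod_{i=0}^{k-3}(m+2i)\prod_{i=0}^{k-1}(m-1+2i)}{\prod_{i=1}^k(d-2i)(d-2i-1)}.$$

Table 1 evaluates this formula. Every row satisfies (6), so each estimator shown also has relative risk below one at all other parameter values.

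**Table 1.** Exact relative risks at $\gamma=\beta_2=0$.

| $n$ | $d$ | $k$ | $\alpha$ | DS | Oracle | Share of oracle gain |
|---|---|---|---|---|---|---|
| 60 | 40 | 2 | 1 | 0.733 | 0.310 | 0.39 |
| 200 | 100 | 2 | 0.58 | 0.694 | 0.495 | 0.61 |
| 1000 | 800 | 4 | 1 | 0.422 | 0.198 | 0.72 |

## 5. Conclusions

In model (2), with proportionally many doubtful predictors, sub-model shrinkage can be both safe and nearly as efficient as the oracle for a single coefficient. The weight must examine the predictor equation as well as the response equation, and it must react to noncentralities of order $\sqrt n$.

The results have several limits.

- They require $d<n$ and a conditionally Gaussian predictor of interest, over which the risk is averaged. The baseline is the unpenalized full model estimator.
- They do not cover GLS in a general unbalanced LMM whose predictor and response have different covariance structures.
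- The sample size $n_0$ in Theorem 2 is not explicit, and a sum over all subsets may be expensive. No guarantee is claimed if the weights are replaced by LASSO selection.

A closed form for $\kappa^*$ remains open, as does the range of sparsity between $\sqrt n/\log n$ and $\sqrt n$.

## Appendix A

The estimators (3) and (5) are equivariant under $(x,y)\mapsto(x/\tau,(y-\beta x)/\sigma)$. In Appendices A and C we may therefore take $\beta=0$ and $\sigma=\tau=1$.

Identify the column space of $W$ with $\mathbb R^d$. Then $PD=M+E$, where $M=(W\gamma,W\beta_2)$ and $E$ is a $d\times2$ standard Gaussian matrix. Write $b=\hat\beta^{\rm FM}$ and $Q=\det S/S_{11}$. The variables

$$S_{11}\sim\chi^2_m,\qquad Q\sim\chi^2_{m-1},\qquad \sqrt{S_{11}}\,b\sim\mathcal N(0,1)$$

and the matrix $E$ are mutually independent. In the appendices, expectation is written $\mathbb E$.

For $\nu>1$, $\delta\ge0$ and a unit vector $v\in\mathbb R^2$, let $F_{\nu,\delta,v}$ be the law on positive definite $2\times2$ matrices with density proportional to

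$$(\det T)^{(\nu-3)/2}(v^TTv)^{\delta/2}e^{-{\rm tr}\,T/2}.$$

**Lemma A1.** *For every $M$, the law of $T=(M+E)^T(M+E)$ is a mixture of laws $F_{\nu,\delta,v}$ with $\nu\ge d$. Under $F_{\nu,\delta,v}$, $\det T$ is the product of independent $\chi^2_{\nu+\delta}$ and $\chi^2_{\nu-1}$ variables. Moreover, with $z=v_1^2$,*

$$\mathbb ET_{11}=\nu+\delta z,\qquad {\rm Var}\,T_{11}\le2\nu+4\delta z,\qquad \mathbb ET_{12}^2\le\nu+\delta+\delta^2z(1-z).$$

**Proof.** Put $\Omega=M^TM$ and $A=\Omega^{1/2}T\Omega^{1/2}/4$. The density of $T$ is the central Wishart density multiplied by $e^{-{\rm tr}\,\Omega/2}\,{}_0F_1(d/2;A)$ [21, Theorem 10.3.2]. The last factor is a series in the zonal polynomials of $A$ with positive coefficients.

The zonal polynomial with index $(k_1,k_2)$ is a positive multiple of

$$(\det A)^{k_2}\int(w^TAw)^{k_1-k_2}\,dw,$$

where the integral is over the unit circle [22, Chapter XI]. This gives the mixture, with $\nu=d+2k_2$, $\delta=2(k_1-k_2)$ and $v$ proportional to $\Omega^{1/2}w$.

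In an orthonormal basis starting with $v$, the Bartlett decomposition gives the entries of $T$ as $U$, $\sqrt UZ$ and $Z^2+V$. Here $U\sim\chi^2_{\nu+\delta}$, $Z\sim\mathcal N(0,1)$ and $V\sim\chi^2_{\nu-1}$ are independent. The three entries are uncorrelated. Rotating back yields the stated mean, and

$${\rm Var}\,T_{11}=2\nu+\delta(4z-2z^2),\qquad (\mathbb ET_{12})^2=\delta^2z(1-z),\qquad {\rm Var}\,T_{12}=\nu+\delta\{1-2z(1-z)\}.\qquad\square$$

**Proof of Theorem 1 (dominance).** Put $a=\alpha c_km/n$, so that

$$\hat\beta^{\rm DS}=b+a\left(\frac{S_{11}Q}{\det T}\right)^k\frac{T_{12}-bT_{11}}{S_{11}}.$$

Integrate first over $b$, and then over $S_{11}$ and $Q$ using $\mathbb E(\chi_p^2)^j=p(p+2)\cdots(p+2j-2)$. This gives

$$\mathbb E(\hat\beta^{\rm DS})^2-\mathbb Eb^2=a\,\mathbb E(S_{11}^{k-2}Q^k)\,(A_2-2A_1),$$

where $A_1=\mathbb E\{T_{11}(\det T)^{-k}\}$ and

$$A_2=\frac{\alpha m}{n}\prod_{i=k+1}^{2k}(d-2i)(d-2i-1)\ \mathbb E\left\{(\det T)^{-2k}\left(T_{12}^2+\frac{T_{11}^2}{m+4k-6}\right)\right\}.$$

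By Lemma A1 it suffices to bound $A_2/A_1$ under each $F_{\nu,\delta,v}$ with $\nu\ge d$. Put

$$\nu'=\nu-2k,\qquad \mu=\nu'+\delta z,\qquad r^2=\frac{\nu'}{\nu'+\delta}.$$

Tilting $F_{\nu,\delta,v}$ by $(\det T)^{-j}$ replaces $\nu$ by $\nu-2j$. Also $\mathbb E(\chi_p^2)^{-j}=1/\prod_{i=1}^j(p-2i)$ for $p>2j$. Hence $A_1=\mu\,\mathbb E(\det T)^{-k}\le1$, and

$$\prod_{i=k+1}^{2k}(d-2i)(d-2i-1)\,\frac{\mathbb E(\det T)^{-2k}}{\mathbb E(\det T)^{-k}}\le\left(\frac{d-2k}{\nu'+\delta}\right)^k\le\frac{d-2k}{\nu'}\,r^{2k}.$$

Under $F_{\nu-4k,\delta,v}$, Lemma A1 gives $\mathbb ET_{11}^2\le(\mu-2k+2)^2\le\mu^2$. By the arithmetic–geometric mean inequality,

$$\frac{\delta^2z(1-z)}{\mu}=2\nu'+\delta-\mu-\frac{\nu'(\nu'+\delta)}{\mu}\le\big(\sqrt{\nu'+\delta}-\sqrt{\nu'}\big)^2.$$

Since $\nu'\le\mu\le\nu'+\delta$ and $m+4k-6\ge m$, under the same law

$$\frac1\mu\,\mathbb E\left(T_{12}^2+\frac{T_{11}^2}{m+4k-6}\right)\le r^{-2}\left\{1+\frac{\nu'}m+\nu'(1-r)^2\right\}.$$

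Multiplying these bounds and using $d-2k\le\nu'$, we obtain

$$\frac{A_2}{A_1}\le\frac{\alpha m}{n}r^{2k-2}\left\{1+\frac dm+d(1-r)^2\right\}=\alpha r^{2k-2}\{1+N(1-r)^2\}.$$

Thus (6) implies strict dominance.

If $k\ge1+\sqrt N/4$, put $u=\sqrt N(1-r)$, so that $r^{2k-2}\le e^{-u/2}$. The maximum of $(1+u^2)e^{-u/2}$ over $u\ge0$ occurs at $u=2+\sqrt3$ and is less than $7/3$. Hence $\alpha=6/7$ satisfies (6). □

## Appendix B

**Proof of Proposition 1.**

*Lower bound.* The variables $Y_\pm=(L\pm H)/\sqrt2$ are independent, with unit variances and means $\mu_\pm\ge0$. Put $c=5/6$ and $Z_\pm=Y_\pm-\mu_\pm$. Then

$$\sqrt2\,(H-g^\circ-\theta)=\max(Z_+,c-\mu_+)-\max(Z_-,c-\mu_-).$$

For a standard normal $Z$, the function $a\mapsto\mathbb E\max(Z,a)^2$ has derivative $2a\Phi(a)$. It tends to 1 at $-\infty$ and equals $0.991\ldots$ at $c$. It is therefore at most 1 for $a\le c$.

The two maxima are independent and have nonnegative means, so $G_{g^\circ}\ge0$ on $\mathcal C$. From $\Phi(c)=0.79767$ and $\phi(c)=0.28191$,

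$$G_{g^\circ}(0,0)=1-{\rm Var}\max(Z,c)=0.9049\ldots.$$

*Upper bound.* Let $f=H-g$ have risk at most 1 on $\mathcal C$. Let $A_\pm$ be $e^{-3}$ times the likelihood ratio of $(\pm\sqrt3,\sqrt3)$ to $(0,0)$. Minimizing over $f$ pointwise gives

$$f^2+A_+(f-\sqrt3)^2+A_-(f+\sqrt3)^2\ge3\left\{A_++A_--\frac{(A_+-A_-)^2}{1+A_++A_-}\right\}\ge\frac{3A_+}{1+A_+}+\frac{3A_-}{1+A_-}.$$

Under $(\pm\sqrt3,\sqrt3)$, $\log A_\pm$ is $\mathcal N(0,6)$. By symmetry, $\mathbb E_{0,0}\{A_\pm/(1+A_\pm)\}=e^{-3}/2$. Taking expectations gives $\mathbb E_{0,0}f^2+2e^{-3}\ge3e^{-3}$, so $\kappa^*\le1-e^{-3}$.

*Approximation by regular rules.* Let $G_g\ge0$ on $\mathcal C$. Then $\|g\|_{\theta,t}\le2$, where the norm is that of $L^2(P_{\theta,t})$. For $0<\epsilon\le1/4$, put

$$K=\epsilon^{-1/2},\qquad \chi(l)=e^{-4\epsilon(l+K)},\qquad g^+(h,l)=g(h,l+4\epsilon),\qquad g_1=\min(1,\chi)\,g^+.$$

Exponential tilting gives, for integrable $F$,

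$$\mathbb E_{\theta,t}\{\chi(L)F(H,L+4\epsilon)\}=e^{8\epsilon^2}\chi(t)\,\mathbb E_{\theta,t}F(H,L).$$

In particular, $\|g_1\|_{\theta,t}\le3e^{-2\epsilon t}$.

Let $A=2(H-\theta)g^+-(g^+)^2$. Since $A\le(H-\theta)^2$ and $(\chi(l)-1)_+\le e^{-l-K}$,

$$G_{g_1}\ge\mathbb E\{\min(1,\chi)A\}\ge\mathbb E(\chi A)-\mathbb E(\chi-1)_+\ge\chi(t)G_g-e^{1/2-K-t}.$$

For $g_0(h,l)=\epsilon^2he^{-\epsilon l}$, the inequalities $|\theta|\le t$ and $\epsilon^2t^2e^{-\epsilon t}\le4e^{-2}$ give

$$G_{g_0}=2\epsilon^2e^{-\epsilon t+\epsilon^2/2}-\epsilon^4(1+\theta^2)e^{-2\epsilon t+2\epsilon^2}\ge\epsilon^2e^{-\epsilon t}.$$

The gain is concave in the rule. For small $\epsilon$, the rule $\tilde g=(1-\epsilon)g_1+\epsilon g_0$ therefore satisfies

$$G_{\tilde g}(\theta,t)\ge(1-\epsilon)\chi(t)G_g(\theta,t)+\tfrac12\epsilon^3e^{-\epsilon t}\quad\text{on }\mathcal C. \tag{A1}$$

Here $\chi(0)\to1$ as $\epsilon\to0$. If $g=g^\circ$, then $\tilde g$ is the rule (9). It is regular because $g^\circ$ is continuous, $|g^\circ|\le|h|$ and $\min(1,\chi)\le e^{-2\epsilon l}$.

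For general $g$, we approximate $g_1$ by a continuous function of compact support in the norm $\sup_{\mathcal C}e^{\epsilon t}\|\cdot\|_{\theta,t}$.

First, the truncations $g_1\mathbf 1\{|g_1|+|h|+|l|\le j\}$ converge to $g_1$ in this norm. For large $t$ this follows from the bound on $\|g_1\|_{\theta,t}$. On a triangle $\mathcal C\cap\{t\le t_0\}$ it follows by dominated convergence, since each density is at most a constant times the sum of the three vertex densities.

Next, a truncation can be mollified with arbitrarily small error in this norm. Indeed, $e^{2\epsilon t}$ times the density of $(H,L)$ is bounded on compact sets, uniformly over $\mathcal C$.

Finally, $|G_f-G_{f'}|\le\|f-f'\|(2+\|f\|+\|f'\|)$. A close enough approximation thus changes the gain by less than $\epsilon^3e^{-\epsilon t}/4$. By (A1) the resulting rule is regular, and letting $\epsilon\to0$ completes the proof. □

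## Appendix C

Assumptions 1 and 2 are in force. All bounds hold for large $n$, uniformly in $W$, $\mathcal J$ and $M$. Define

$$M_J=(I-P_J)M,\qquad\Omega_J=M_J^TM_J,\qquad\theta_J=\frac{\sqrt N}{d}(\Omega_J)_{12},\qquad t_J=\frac{\sqrt N}{2d}{\rm tr}\,\Omega_J,$$

$$\ell_J=\frac{\sqrt N}{2}\log\det(I+\Omega_J/d),\qquad\ell=\min_J\ell_J.$$

Since $\Omega_J$ is positive semidefinite,

$$|\theta_J|\le t_J,\qquad \ell_J\le t_J\le\ell_Je^{2\ell_J/\sqrt N}. \tag{A2}$$

Let $\Pi_J$ project onto the span of $J$ and the columns of $M$. Put

$$\zeta=\max_J\|\Pi_JE\|_F^2,\qquad\psi=\|E^TE-dI\|_{\rm op}.$$

Summing chi-squared moment generating functions gives $\mathbb Ee^{\zeta/4}\le4e^{q_n}$, so $\zeta=o_P(\sqrt n)$. The entries of $E^TE-dI$ are sums of $d$ centered i.i.d. subexponential variables. Hence, for each fixed $c>0$ and some $c_1>0$,

$$\mathbb Ee^{c(\psi+\zeta)/\sqrt n}=O(1),\qquad \Pr(\psi+\zeta>d/2)\le e^{-c_1n}. \tag{A3}$$

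Expanding $T_J$ gives

$$T_J=\Omega_J+E^TE+C_J,\qquad \|C_J\|_{\rm op}\le2\sqrt{\zeta\,{\rm tr}\,\Omega_J}+\zeta, \tag{A4}$$

where $C_J=M_J^TE+E^TM_J-E^TP_JE$.

**Lemma A2.** *Uniformly in $J$, we have $(T_J)_{11}\ge d-o_P(d)$ and*

$$\tfrac78\ell_J-O_P(1)\le L_J\le\tfrac98\ell_J+O_P(1).$$

*For fixed $c>0$ and $p\ge1$, there is a constant $C$ such that*

$$\Big\|\max_J(1+|H_J|)e^{-cL_J}\Big\|_{L^p}\le Ce^{-3c\ell/4}. \tag{A5}$$

**Proof.** Write $T_J=A_J^TA_J+V_J$, where $A_J=M_J+(\Pi_J-P_J)E$ and $V_J=E^T(I-\Pi_J)E$. Put

$$v_*=\min_J\lambda_{\min}(V_J),\qquad \Xi=\max\{1,(d+8\zeta)/v_*\}.$$

The first assertion follows from $v_*\ge d-\psi-\zeta$.

Young's inequality gives $A_J^TA_J\succeq\frac78\Omega_J-8\zeta I$. Combine this with $T_J\succeq\Xi^{-1}A_J^TA_J+v_*I$, and apply Young's inequality also in (A4). We obtain

$$\Xi^{-1}\big(dI+\tfrac78\Omega_J\big)\preceq T_J\preceq(d+\psi+8\zeta)I+\tfrac98\Omega_J.$$

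By concavity of the logarithm, the right side gives the upper bound on $L_J$, and the left side gives

$$L_J\ge\tfrac78\ell_J-\sqrt N\log\Xi-\tfrac12\sqrt N\log\det(S/m). \tag{A6}$$

We claim that $\mathbb E\det(S/m)^{c\sqrt N}$ and $\mathbb E\,\Xi^{c\sqrt n}$ are bounded for each fixed $c>0$. The first claim follows from $\log\det(S/m)\le{\rm tr}(S/m-I)$.

For the second, on the event $\psi+\zeta\le d/2$ we have $\Xi\le e^{10(\psi+\zeta)/d}$, so (A3) applies. To handle the complementary event, use

$$\Xi\le1+(d+8\zeta)\max_J{\rm tr}\,V_J^{-1}.$$

Each diagonal entry of $V_J^{-1}$ is the reciprocal of a chi-squared variable with at least $d-q_n-3$ degrees of freedom. For $j=\lceil2c\sqrt n\rceil$, it follows that

$$\Big\|\max_J{\rm tr}\,V_J^{-1}\Big\|_{L^{2j}}\le\frac{2|\mathcal J|^{1/(2j)}}{d-q_n-3-4j},\qquad \|\zeta\|_{L^{2j}}=O(\sqrt n).$$

Thus $\|\Xi\|_{L^j}=O(1)$. By the Cauchy–Schwarz inequality, the complementary event contributes at most $e^{O(\sqrt n)-c_1n/2}$. This proves the claim, and with it the lower bound on $L_J$.

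Finally, (A4) gives $\|T_J-dI\|_{\rm op}\le2\,{\rm tr}\,\Omega_J+\psi+2\zeta$. Hence

$$|H_J|\le\frac{m}{\sqrt{\det S}}\left[\sqrt N|b|+(1+|b|)\left\{4t_J+\frac{\sqrt N}{d}(\psi+2\zeta)\right\}\right].$$

So $1+|H_J|\le F(1+t_J)$, where $F$ does not depend on $J$ and has bounded moments of each fixed order. By (A2), $1+t_J\le Ce^{c\ell_J/8}$ for large $n$. Now (A6), the claim and Hölder's inequality give (A5). □

Let $\hat J$ be drawn with probabilities $w_J$. These probabilities depend only on the matrices $T_J$, since $\det S$ cancels. For $z>0$,

$$\Pr\big(L_{\hat J}>\min_JL_J+z\big)\le e^{q_n-\lambda_nz}\to0. \tag{A7}$$

The next lemma shows that the choice among nearly tied sub-models is asymptotically independent of the noise that determines the risk.

**Lemma A3.** *Suppose $\ell\to t<\infty$, and put $\xi_n=\sqrt m\,b$. Along a subsequence,*

$$(\xi_n,H_{\hat J},L_{\hat J})\xrightarrow{D}(\xi,\tilde\theta+Z_1,t+Z_2).$$

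*Here $(\xi,Z_1,Z_2)$ is centered normal with unit variances, ${\rm Cov}(\xi,Z_1)=-\sqrt\omega$, and all other covariances zero. The variable $\tilde\theta\in[-t,t]$ is independent of this vector.*

**Proof.** Put

$$Z_{1n}=\sqrt N\{(E^TE)_{12}/d-b\},\qquad Z_{2n}=\tfrac12\sqrt N\,{\rm tr}(E^TE/d-S/m).$$

By the central limit theorem, $(\xi_n,Z_{1n},Z_{2n})$ converges to $(\xi,Z_1,Z_2)$. For fixed $K$, (A2) and (A4) give, uniformly over $\{J:\ell_J\le K\}$,

$$H_J=\theta_J+Z_{1n}+o_P(1),\qquad L_J=t_J+Z_{2n}+o_P(1),\qquad t_J=\ell_J+o(1).$$

Lemma A2 and (A7) show that $\ell_{\hat J}=O_P(1)$. The expansions therefore apply at $\hat J$, and (A7) then gives $t_{\hat J}\to t$ in probability. In particular, $\hat J$ belongs to $\mathcal J_1=\{J:\ell_J\le t+1\}$ with probability tending to one.

Let $R=(E^TE/d)^{1/2}$ and $E_0=ER^{-1}$. The matrices $E_0$, $E^TE$ and $S$ are independent. Define $T_J^0$ as $T_J$ with $E_0$ in place of $E$. Then

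$$R^{-1}T_JR^{-1}-T_J^0=R^{-1}\Omega_JR^{-1}-\Omega_J+(R^{-1}-I)M_J^TE_0+E_0^TM_J(R^{-1}-I).$$

We have $R-I=O_P(n^{-1/2})$. Uniformly on $\mathcal J_1$, we also have $\Omega_J=O(\sqrt n)$ and $M_J^TE_0=o_P(\sqrt n)$. The displayed difference is thus $O_P(1)$. Since $T_J/d=I+o_P(1)$ uniformly on $\mathcal J_1$,

$$\max_{J\in\mathcal J_1}\big|\log\det T_J-\log\det T_J^0-2\log\det R\big|=O_P(1/n).$$

The weights are proportional to $(\det T_J)^{-\lambda_n\sqrt N/2}$, and this exponent is $o(n)$. They are therefore within $o_P(1)$, in total variation, of weights on $\mathcal J_1$ that depend only on $E_0$.

Consequently, the joint law of $\hat J$ and $(S,E^TE)$ is within $o(1)$ of a product law. Pass to a subsequence along which $\theta_{\hat J}$ converges in law, and use (A2). □

**Proof of Theorem 2.** Put $B=\sqrt{Q/S_{11}}$ and $\hat g=g(H_{\hat J},L_{\hat J})$. By (5), $\sqrt m\,\hat\beta^g$ is the conditional expectation of $\xi_n+\sqrt{\omega_n}B\hat g$ given the data. Jensen's inequality gives

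$${\rm RR}(\hat\beta^g;\vartheta)\le1+\frac{m-2}{m}\mathcal D_n,\qquad \mathcal D_n=2\sqrt{\omega_n}\,\mathbb E(\xi_nB\hat g)+\omega_n\mathbb E(B^2\hat g^2). \tag{A8}$$

The variables $\xi_n$ and $B$ have bounded moments of each fixed order for large $n$, and $B\to1$ in probability. Every sequence of designs, lists and parameters has a subsequence of one of the following two kinds.

*Case 1: $\ell\to t<\infty$.* The bounds (8) and (A5) give uniform integrability. In Lemma A3, $\mathbb E(\xi\mid Z_1,Z_2,\tilde\theta)=-\sqrt\omega Z_1$. Along a further subsequence, therefore,

$$\mathcal D_n\to-\omega\,\mathbb EG_g(\tilde\theta,t)<0. \tag{A9}$$

*Case 2: $\ell\to\infty$.* Write $g=\eta he^{-\epsilon l}+g_1$ as in (8). By (A5) and Hölder's inequality,

$$\mathbb E(B^2\hat g^2)+\big|\mathbb E\{\xi_nB\,g_1(H_{\hat J},L_{\hat J})\}\big|=O(e^{-3\epsilon\ell/2}).$$

Given $(S_{11},Q,E,\hat J)$, the statistic $L_{\hat J}$ is fixed and $b\sim\mathcal N(0,1/S_{11})$. Hence

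$$\mathbb E\big(\xi_nBH_{\hat J}e^{-\epsilon L_{\hat J}}\big)=-\sqrt{\omega_n}\,\mathbb E\left\{\frac{m^2}{S_{11}^2}\,\frac{(T_{\hat J})_{11}}{d}\,e^{-\epsilon L_{\hat J}}\right\}.$$

The variable in braces is nonnegative. By Lemma A2 and (A7), it is at least $\frac12e^{-5\epsilon\ell/4}$ with probability tending to one. Thus, for positive constants $c$ and $C$,

$$\mathcal D_n\le-ce^{-5\epsilon\ell/4}+Ce^{-3\epsilon\ell/2},$$

which is eventually negative.

If (a) failed for infinitely many $n$, one of the two cases would give a contradiction.

For (b) and (c), choose a sequence approaching the upper limit of the suprema. By (A2), $\ell\le\sqrt N\rho_n/(2d)$, so Case 1 applies and proves (c). In (b) we have $t=\tilde\theta=0$, and (A9) gives the stated bound. □

**Proof of Theorem 1 (limit).** The estimator (3) has the form (5), with the single sub-model $\{0\}$ and the rule

$$g_n(h,l)=\alpha c_k(m/d)^{2k}\,he^{-2kl/\sqrt N}.$$

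Equality therefore holds in (A8). For the stated $k$, we have $2k/\sqrt N\to1/2$ and

$$\log\{c_k(m/d)^{2k}\}=-6k^2/N+o(1)\to-3/8.$$

So $g_n$ converges locally uniformly to $g=\frac67e^{-3/8}he^{-l/2}$, and $|g_n|\le C|h|(e^{-l/4}+e^{-l})$. The argument of Case 1 applies with $t=0$. A direct calculation gives $G_g(0,0)=\frac{48}{49}e^{-1/4}$. □

## Appendix D

In model (2), the rows of $(x,y)$ have a common covariance matrix $\Psi$, with $\beta=\Psi_{12}/\Psi_{11}$ and $\sigma^2/\tau^2=\det\Psi/\Psi_{11}^2$. After a rotation, the data consist of $m$ rows with mean zero and $d$ rows with arbitrary means. These means and the positive definite matrix $\Psi$ vary independently.

We use a standard consequence of Le Cam's third lemma [23, Chapters 6, 7 and 9]. Suppose that a sequence of experiments is locally asymptotically normal and that a sequence of statistics is tight at the central parameter. Then, along a subsequence, the statistics converge in law under every local parameter to one randomized statistic in the limiting normal experiment.

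Upper bounds on mean squared error pass to this limit by Fatou's lemma. The randomization can then be averaged out by Jensen's inequality.

### Appendix D.1

**Proof of Theorem 3.** Proposition 1 and Theorem 2 give the upper bound.

For the lower bound, suppose that along a subsequence there are safe estimators with ${\rm RR}\le r$ whenever $\gamma=\beta_2=0$. These parameters have $\Delta=0$, so it suffices to show that $r\ge1-\omega\kappa^*$.

For $v\in\mathbb R^2$, write $[v]=\begin{pmatrix}v_2&v_1\\v_1&v_2\end{pmatrix}$. Take $\Psi=I+[v]/\sqrt N$. For $a=(\theta,t)\in\mathcal C$, the matrix $[a]$ is positive semidefinite. Give the $d$ unknown row means independent $\mathcal N_2(0,[a]/\sqrt N)$ priors.

Marginally, the data are two centered Gaussian samples with covariances $I+[v]/\sqrt N$ and $I+[v+a]/\sqrt N$. This experiment is locally asymptotically normal. Its limit consists of independent observations

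$$U\sim\mathcal N_2(v,\omega I),\qquad V\sim\mathcal N_2(v+a,(1-\omega)I).$$

Also $\sqrt N\beta\to v_1$, and $N$ times the full model risk tends to $\omega$. We obtain an estimator $\varphi(U,V)$ such that, for all $v$ and all $a\in\mathcal C$,

$$\mathbb E_{v,a}(\varphi-v_1)^2\le\omega,\qquad \mathbb E_{v,0}(\varphi-v_1)^2\le\omega r.$$

The vectors $(H,L)=V-U$ and $\bar V=(1-\omega)U+\omega V$ are independent. Their laws are $\mathcal N_2(a,I)$ and $\mathcal N_2(\pi,\omega(1-\omega)I)$, where $\pi=v+\omega a$.

Give $\pi$ the prior $\mathcal N_2(0,KI)$. Let $\hat\pi_1$ and $\sigma_K^2$ be the posterior mean and variance of $\pi_1$ given $\bar V$. The function

$$f_K(H,L)=-\omega^{-1}\mathbb E(\varphi-\hat\pi_1\mid H,L)$$

does not depend on $a$. Since $v_1=\pi_1-\omega\theta$, the average risk of $\varphi$ is

$$\sigma_K^2+\mathbb E(\varphi-\hat\pi_1+\omega\theta)^2\ge\sigma_K^2+\omega^2\,\mathbb E_a(f_K-\theta)^2.$$

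As $K\to\infty$, $\sigma_K^2\to\omega(1-\omega)$. The risk of $f_K$ is thus at most $1+o(1)$ uniformly on $\mathcal C$, and at most $(r-1+\omega)/\omega+o(1)$ at the origin.

By weak compactness in $L^2(P_{0,0})$ and Mazur's lemma, some sequence of convex combinations of the $f_K$, with indices tending to infinity, converges almost everywhere. By convexity and Fatou's lemma, its limit satisfies both bounds without the $o(1)$ terms. Definition (7) now gives $(r-1+\omega)/\omega\ge1-\kappa^*$, as required. □

### Appendix D.2

**Lemma A4.** *Take $\beta=0$, $\beta_2=0$ and $\sigma=\tau=1$. Suppose that under a prior, $W\gamma\in\mathbb R^d$ is the sum of a random vector $\mu$ and an independent $\mathcal N_d(0,a_nI)$ vector, where $a_n\sqrt n\to\infty$. For safe estimators, every subsequential limit of the marginal law of $\sqrt m\,\hat\beta$ has second moment at least one.*

**Proof.** For $v\in\mathbb R$, put $z=v/\sqrt m$ and

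$$\Psi_v=\begin{pmatrix}1&z\\z&1-z^2/a_n\end{pmatrix},\qquad\Gamma_v=\begin{pmatrix}a_n&-z\\-z&z^2/a_n\end{pmatrix}\succeq0.$$

Use the covariance $\Psi_v$, so that $\beta=z$. Let the mean matrix be $(\mu,0)$ plus independent $\mathcal N_2(0,\Gamma_v)$ rows. At $v=0$ this is the given prior.

The sum $\Psi_v+\Gamma_v$ does not depend on $v$, so neither does the marginal law of these $d$ rows. Since $z^2/a_n=o(m^{-1/2})$, the remaining $m$ rows form a locally asymptotically normal experiment with limit $\mathcal N(v,1)$.

A safe sequence yields a limiting estimator of $v$ with risk at most one everywhere. The observation is an admissible estimator of a scalar normal mean [24], so the limiting risk at $v=0$ equals one. □

The lemma has the following consequence. Suppose that priors on $\Theta_n$, with $\beta=0$ and $\sigma=\tau=1$, give marginal laws of the data within $o(1)$ in total variation of those in Lemma A4. The limit laws of $\sqrt m\,\hat\beta$ are then the same, so Fatou's lemma gives $\liminf\mathcal R_n(\Theta_n)\ge1$. Since $\hat\beta^{\rm FM}$ is safe, $\mathcal R_n(\Theta_n)\to1$.

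**Proof of Theorem 4.** (a) The first assertion is Theorem 2(a) and (c), with the single sub-model $\{0\}$. For the second, take $\mu=0$ and $a_n=\rho_n/(2d)$. Condition this prior on $\|W\gamma\|^2\le\rho_n$, an event whose probability tends to one.

(b) Rescale $W$ so that $cI\preceq W^TW\preceq I$ for a fixed $c>0$. Put

$$K_n=s_n/\sqrt n,\qquad p_n=s_n/(2d),\qquad h_n=K_n^{-1/3},\qquad v_n=p_nh_n^2.$$

We compare two priors under which the coordinates of $\gamma$ are i.i.d.

- Under the first, each coordinate equals $h_n$ or $-h_n$ with probability $p_n/2$ each, and is zero otherwise. This prior gives $\Theta_n$ probability tending to one.
- Under the second, each coordinate is $\mathcal N(0,v_n)$. This prior satisfies Lemma A4 with $a_n=cv_n$, because $v_n\sqrt n\asymp K_n^{1/3}\to\infty$.

It remains to show that the two marginal laws of the data are close. The sufficient statistic for $\gamma$ has law $\mathcal N_d(\gamma,(W^TW)^{-1})$. It can be generated by adding independent noise to an $\mathcal N_d(\gamma,I)$ observation, so it suffices to consider the latter.

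Let $f_1,f_2$ be the two marginal densities of one coordinate, and let $m_j,m_j'$ be the moments of the two coordinate priors. These moments agree for $j\le3$, and $f_2\ge\phi/\sqrt{1+v_n}$. The Hermite expansion gives

$$\int\frac{(f_1-f_2)^2}{f_2}\le\sqrt{1+v_n}\sum_{j\ge4}\frac{(m_j-m_j')^2}{j!}=O(p_n^2h_n^8).$$

Since $dp_n^2h_n^8=O(K_n^{-2/3})\to0$, the chi-squared divergence between the product laws tends to zero, and so does their total variation distance. Conditioning the first prior on $\Theta_n$ completes the proof. □
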